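# A Short Proof of the Iteration Bound for Boosting with an Average Margin Distribution Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft margin boosting usually relies on a base learner that returns one hypothesis of large edge. Mitsuboshi, Hatano, and Takimoto use instead a base learner that returns an exponentially weighted average of margin vectors. They show that the resulting algorithm solves the dual soft margin problem to accuracy $\epsilon$ in $O((r\ln m)/\epsilon^2)$ iterations of $O(m\ln m)$ time each, where $m$ is the sample size and $r$ is the VC dimension. Their proof bounds the Hessian of a smoothed objective and invokes the convergence theorem of the Frank-Wolfe method. We give a direct proof for the same algorithm. An iteration adds a term of nonpositive mean to the exponents of the weights and then shrinks the exponents. One line of inequalities controls both operations, and the bound follows by summation. The same inequalities show that the stopping test succeeds within the same order of iterations, at which point the output hypothesis is $\epsilon$-optimal for the primal problem.

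## 1. Introduction

A voting classifier with large margins on most training examples generalizes well. The 1-norm soft margin problem expresses this goal as a linear program with one variable per base hypothesis. Boosting algorithms such as LPBoost [6] and ERLPBoost [17] solve it through a base learner, without listing the variables.

Mitsuboshi, Hatano, and Takimoto [12] proposed a booster whose base learner averages over all hypotheses. Their main result, Corollary 4.1 of [12], is an $O((\ln N)/\epsilon^2)$ iteration bound, where $N$ is the number of hypotheses that differ on the sample. The proof follows the usual route of smoothing [14] followed by the Frank-Wolfe (FW) method; see also [5]. It derives strong smoothness from a Hessian computation and Taylor's theorem, and then cites the FW theorem [10]. Other proofs of that theorem [2, 3, 7, 16] also start from smoothness or from its conjugate form, as does the later analysis of related boosters in [13]. The short analysis of Hedge against best responses [8] gives a bound of the same order. However, it concerns a different algorithm, in which the parameter $\eta$ of the base learner grows in every round.

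This paper keeps the algorithm of [12], including its fixed $\eta$, its step sizes, and its stopping test. The FW update is usually read as a move from the current point $\boldsymbol d^t$ toward a vertex $\boldsymbol s^t$, and one must estimate how much the move gains. For an arbitrary feasible point $\boldsymbol z$, we write it as

$$\boldsymbol d^{t+1}-\boldsymbol z=\frac{t}{t+2}\Big[(\boldsymbol d^t-\boldsymbol z)+\frac2t(\boldsymbol s^t-\boldsymbol z)\Big]. \tag{1}$$

Now all the progress comes from the factor $t/(t+2)$. For the added term we need only its size and the *sign* of its mean effect on the edges, so a chord of the exponential function suffices to bound it. The proof uses no gradient, Hessian, Taylor expansion, or conjugate function, and it cites no convergence or regret theorem. Table 1 summarizes the difference.

Table 1: Ingredients of three routes to the iteration bound. The first two pass through a theorem on all smooth convex functions, while ours is specific to exponential weights.

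| | Original proof [12] | Via the Fenchel game [16] | This paper |
|---|---|---|---|
| Cost of a step | Hessian bound and Taylor's theorem | Strong convexity of the conjugate | Chord of $e^v$ |
| Progress of a step | Lower bound on the FW gap | Weighted follow-the-leader | The factor $t/(t+2)$ in (1) |
| General theorem needed | FW convergence | Regret bound and game reduction | None |

The inequalities we use are known. The chord bound is due to Hoeffding [9] and Azuma [1]. Concavity of a power is used in the same way by Chernov and Zhdanov [4] for discounted losses and varying learning rates, following Kalnishkan and Vyugin [11]. Theirs is the closest earlier argument, and Lemma 3.1 below is in substance one step of it. The multipliers $t(t+1)$ are standard in FW analyses [3, 7]. Our contribution is the observation that (1) turns an iteration of [12] into such a step.

## 2. Preliminaries

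For $\nu\in[1,m]$, the capped simplex is $\Delta_{m,\nu}=\{\boldsymbol d\in[0,1/\nu]^m\mid\sum_i d_i=1\}$. Fix a sample $S=((\boldsymbol x_i,y_i))_{i=1}^m$ with labels $\pm1$ and a class $H$ of $\pm1$-valued hypotheses. Let $H_{|S}$ contain one hypothesis for each labeling of the sample realized by $H$, and put $N=|H_{|S}|$. The margin vector of $h$ is $\boldsymbol u^h=(y_ih(\boldsymbol x_i))_{i=1}^m$. Note that $|\boldsymbol d\cdot\boldsymbol u^h|\le1$ for $\boldsymbol d\in\Delta_{m,\nu}$. Sums and maxima over $h$ range over $H_{|S}$.

**Soft margin optimization.** The primal problem asks for a distribution $\boldsymbol w$ on $H_{|S}$ that maximizes

$$\rho(\boldsymbol w)=\max_{\boldsymbol\xi\ge\boldsymbol 0}\Big\{\min_i\Big[\sum_h w_hu^h_i+\xi_i\Big]-\frac1\nu\sum_i\xi_i\Big\}.$$

The dual problem asks for $\boldsymbol d\in\Delta_{m,\nu}$ that minimizes $\operatorname{edge}(\boldsymbol d)=\max_h\boldsymbol d\cdot\boldsymbol u^h$. A feasible point is an $\epsilon$-approximate solution if its value is within $\epsilon$ of the optimum.

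**The base learner.** For a parameter $\eta>0$, define

$$W(\boldsymbol d)=\sum_h e^{\eta\boldsymbol d\cdot\boldsymbol u^h},\qquad w_h(\boldsymbol d)=\frac{e^{\eta\boldsymbol d\cdot\boldsymbol u^h}}{W(\boldsymbol d)},\qquad \boldsymbol g(\boldsymbol d)=\sum_h w_h(\boldsymbol d)\boldsymbol u^h .$$

On query $\boldsymbol d$, the base learner returns the average margin distribution $\boldsymbol g(\boldsymbol d)$. The smoothed dual objective of [12] is $J_\eta=\frac1\eta\ln W$. (The logarithm is missing from display (3) of [12], but the gradient and Hessian used there are those of this function.)

**The booster.** Algorithm 1 of [12] starts from the uniform distribution $\boldsymbol d^0$. Given a budget $T$, it does the following in rounds $t=0,1,\dots$

1. Obtain $\boldsymbol g^t=\boldsymbol g(\boldsymbol d^t)$, and choose $\boldsymbol s^t\in\Delta_{m,\nu}$ minimizing $\boldsymbol s\cdot\boldsymbol g^t$.
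2. If the stopping test $(\boldsymbol d^t-\boldsymbol s^t)\cdot\boldsymbol g^t\le\epsilon/2$ succeeds, or if $t=T$, return $\boldsymbol d^t$ and the hypothesis $\sum_h w_h(\boldsymbol d^t)h$.
3. Set $\boldsymbol d^{t+1}=\frac{t}{t+2}\boldsymbol d^t+\frac{2}{t+2}\boldsymbol s^t$.

To find $\boldsymbol s^t$, sort the coordinates of $\boldsymbol g^t$ in increasing order and fill them up to the cap $1/\nu$ until the total mass is one. A round therefore costs one call to the base learner and $O(m\ln m)$ time.

We assume $0<\epsilon\le2$ and $N\ge2$, since the other cases are trivial. If $\epsilon>2$, every feasible point is $\epsilon$-approximate. If $N=1$, the test measures the dual error exactly, and $\boldsymbol d^1=\boldsymbol s^0$ is optimal.

## 3. A one-step inequality

We first bound the effect of adding a term to the exponents and then shrinking them. Let $E_q$ denote expectation under a distribution $q$ on $H_{|S}$.

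**Lemma 3.1** *Let $a,v:H_{|S}\to\mathbb R$, $c>0$, and $0<\theta\le1$. If $|v|\le c$ and $E_q[e^av]\le0$, then*

$$\ln E_q\big[e^{\theta(a+v)}\big]\le\theta\big(\ln E_q[e^a]+c^2/2\big).$$

**Proof** On $[-c,c]$ the exponential function lies below its chord, so $e^v\le\cosh c+\frac{\sinh c}{c}\,v$. Hence

$$E_q\big[e^{\theta(a+v)}\big]^{1/\theta}\le E_q[e^ae^v]\le E_q[e^a]\cosh c\le E_q[e^a]\,e^{c^2/2}.$$

The first inequality is concavity of $p\mapsto p^\theta$, the second uses the chord and $E_q[e^av]\le0$, and the third follows from $(2k)!\ge2^kk!$. ∎

## 4. Iteration bound for the booster

We apply the lemma to (1) and sum over the rounds. This treats the smoothed and the original dual problem together.

**Theorem 4.1** *Let $\eta\ge\frac2\epsilon\ln N$ and $T\ge32\eta/\epsilon$. The distribution $\boldsymbol d$ returned by the booster satisfies, for every $\boldsymbol z\in\Delta_{m,\nu}$,*

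$$J_\eta(\boldsymbol d)\le J_\eta(\boldsymbol z)+\epsilon/2\qquad\text{and}\qquad\operatorname{edge}(\boldsymbol d)\le\operatorname{edge}(\boldsymbol z)+\epsilon .$$

**Proof** Put $q=\boldsymbol w(\boldsymbol z)$, $a_t(h)=\eta(\boldsymbol d^t-\boldsymbol z)\cdot\boldsymbol u^h$, and $L_t=\ln\big(W(\boldsymbol d^t)/W(\boldsymbol z)\big)$. By these definitions,

$$q_he^{a_t(h)}=e^{L_t}w_h(\boldsymbol d^t),\qquad\text{and so}\qquad L_t=\ln E_q[e^{a_t}]. \tag{2}$$

For $t\ge1$, identity (1) reads $a_{t+1}=\frac t{t+2}(a_t+v_t)$, where $v_t(h)=\frac{2\eta}t(\boldsymbol s^t-\boldsymbol z)\cdot\boldsymbol u^h$ and $|v_t|\le4\eta/t$. By (2), $E_q[e^{a_t}v_t]$ is a positive multiple of $(\boldsymbol s^t-\boldsymbol z)\cdot\boldsymbol g^t$, which is nonpositive by the choice of $\boldsymbol s^t$. Lemma 3.1 gives

$$(t+1)(t+2)L_{t+1}\le t(t+1)\Big(L_t+\frac{8\eta^2}{t^2}\Big)\le t(t+1)L_t+16\eta^2 .$$

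Also $2L_1\le4\eta\le16\eta^2$, because $a_1\le2\eta$ and $\eta\ge\ln2$. If round $T$ is reached, summation yields

$$L_T\le\frac{16\eta^2}{T+1}\le\frac{\eta\epsilon}2 .$$

If instead the test succeeds in a round $t<T$, then (2) and Jensen's inequality yield the same bound:

$$L_t=-\ln\sum_h w_h(\boldsymbol d^t)e^{-a_t(h)}\le\eta(\boldsymbol d^t-\boldsymbol z)\cdot\boldsymbol g^t\le\eta(\boldsymbol d^t-\boldsymbol s^t)\cdot\boldsymbol g^t\le\frac{\eta\epsilon}2 .$$

In both cases $W(\boldsymbol d)\le e^{\eta\epsilon/2}W(\boldsymbol z)$, which is the first claim. The second follows from $N\le e^{\eta\epsilon/2}$ and

$$e^{\eta\operatorname{edge}(\boldsymbol d)}\le W(\boldsymbol d)\le e^{\eta\epsilon/2}W(\boldsymbol z)\le e^{\eta\epsilon/2}Ne^{\eta\operatorname{edge}(\boldsymbol z)}.\qquad∎$$

Sauer's lemma [15] states that $N\le\sum_{i\le r}\binom mi\le(m+1)^r$ when $H$ has VC dimension $r$. For decision stumps on $k$ features, counting thresholds and signs gives $N\le2k(m+1)$. We thus obtain the main result of [12].

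**Corollary 4.1** *With $\eta=\frac2\epsilon\ln N$ and $T=\lceil64(\ln N)/\epsilon^2\rceil$, the booster returns an $\epsilon$-approximate solution of the dual soft margin problem. Each round takes one call to the base learner and $O(m\ln m)$ time. The number of rounds is $O((r\ln m)/\epsilon^2)$ for VC dimension $r$, and $O((\ln k+\ln m)/\epsilon^2)$ for decision stumps on $k$ features. Any upper bound on $N$ may replace $N$ in the choice of $\eta$ and $T$.*

No constant is stated in [12]. Its route gives $32$ in place of our $64$, which we have not optimized.

### 4.1. Quality of the combined hypothesis

The proof of the main result is now complete, and what follows is a supplement. The authors of [12] caution that their output hypothesis might not be $\epsilon$-approximate for the primal problem. With a budget larger by a constant factor, it always is.

**Theorem 4.2** *Let $\eta\ge\frac2\epsilon\ln N$ and $T\ge204\eta/\epsilon$. Then the stopping test succeeds in some round $t<T$, and $\boldsymbol w(\boldsymbol d^t)$ is an $\epsilon$-approximate solution of the primal soft margin problem.*

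A stopping time of this order can also be deduced from smoothness and the FW gap bounds of [7, 10]. Appendix A obtains it from Lemma 3.1. It also records the standard derivation of the duality statement of [12], which none of our bounds needs.

## Appendix A. Proofs of the supplementary results

### A.1. Proof of Theorem 4.2

**The test succeeds.** Use the notation of the proof of Theorem 4.1, with $\boldsymbol z$ a minimizer of $W$ on $\Delta_{m,\nu}$, so that $L_t\ge0$. Put

$$b_t=a_t+\eta\epsilon/6,\qquad M_t=\ln E_q[e^{b_t}]=L_t+\eta\epsilon/6\ge\eta\epsilon/6 .$$

Consider a round $t\ge1$ in which the booster does not stop. The update rule gives

$$(2t+4)b_{t+1}=(2t+1)b_t+\eta\phi_t,\qquad \phi_t(h)=3(\boldsymbol s^t-\boldsymbol z)\cdot\boldsymbol u^h+(\boldsymbol s^t-\boldsymbol d^t)\cdot\boldsymbol u^h+\epsilon/2 .$$

We have $|\phi_t|\le9$. Under $\boldsymbol w(\boldsymbol d^t)$, the first term of $\phi_t$ has nonpositive mean, and the second has mean below $-\epsilon/2$ because the test failed. Thus $E_q[e^{b_t}\phi_t]\le0$ by (2). Lemma 3.1, with $\theta=\frac{2t+1}{2t+4}$ and $v=\frac{\eta\phi_t}{2t+1}$, gives

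$$(2t+4)M_{t+1}\le(2t+1)M_t+\frac{81\eta^2}{2(2t+1)}\le(2t+1)M_t+\frac{68\eta^2}{2t+3}.$$

So $(2t+1)M_t\le68\eta^2$ implies $(2t+3)M_{t+1}\le68\eta^2$. The induction starts from $3M_1\le7\eta\le68\eta^2$. Every round $t\ge1$ that is reached therefore satisfies $(2t+1)\eta\epsilon/6\le68\eta^2$, and hence $t<204\eta/\epsilon\le T$. Round $T$ is never reached, so the booster stops by its test.

**The output is nearly optimal.** Let $\boldsymbol w$ be any distribution on $H_{|S}$ and put $\boldsymbol g=\sum_hw_h\boldsymbol u^h$. For $\boldsymbol s\in\Delta_{m,\nu}$ and $\boldsymbol\xi\ge\boldsymbol 0$,

$$\min_i(g_i+\xi_i)-\frac1\nu\sum_i\xi_i\le\boldsymbol s\cdot(\boldsymbol g+\boldsymbol\xi)-\boldsymbol s\cdot\boldsymbol\xi=\boldsymbol s\cdot\boldsymbol g .$$

Let $\tau$ be the $\lceil\nu\rceil$-th smallest coordinate of $\boldsymbol g$, take $\xi_i=\max(\tau-g_i,0)$, and take $\boldsymbol s$ from the sorting rule. Then $\boldsymbol g+\boldsymbol\xi$ equals its minimum $\tau$ on the support of $\boldsymbol s$, and $s_i=1/\nu$ wherever $\xi_i>0$. Equality holds for this pair, so

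$$\rho(\boldsymbol w)=\min_{\boldsymbol s\in\Delta_{m,\nu}}\boldsymbol s\cdot\sum_hw_h\boldsymbol u^h . \tag{3}$$

Write $\operatorname{Ent}(\boldsymbol w)=-\sum_hw_h\ln w_h\le\ln N$. Averaging the identity $\ln w_h(\boldsymbol d)=\eta\boldsymbol d\cdot\boldsymbol u^h-\eta J_\eta(\boldsymbol d)$ under $\boldsymbol w(\boldsymbol d)$ gives

$$J_\eta(\boldsymbol d)=\boldsymbol d\cdot\boldsymbol g(\boldsymbol d)+\tfrac1\eta\operatorname{Ent}(\boldsymbol w(\boldsymbol d)). \tag{4}$$

When the test succeeds in round $t$, (3) and (4) show that every $\boldsymbol w$ satisfies

$$\rho(\boldsymbol w)\le\operatorname{edge}(\boldsymbol d^t)\le J_\eta(\boldsymbol d^t)\le\boldsymbol d^t\cdot\boldsymbol g^t+\epsilon/2\le\boldsymbol s^t\cdot\boldsymbol g^t+\epsilon=\rho(\boldsymbol w(\boldsymbol d^t))+\epsilon .\qquad∎$$

### A.2. The regularized duality

Theorem 3.1 of [12], with the logarithm restored, says that for every $\eta>0$,

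$$\max_{\boldsymbol w}\Big[\rho(\boldsymbol w)+\tfrac1\eta\operatorname{Ent}(\boldsymbol w)\Big]=\min_{\boldsymbol d\in\Delta_{m,\nu}}J_\eta(\boldsymbol d).$$

For all feasible $\boldsymbol w$ and $\boldsymbol d$, (3) and Jensen's inequality give

$$\rho(\boldsymbol w)+\tfrac1\eta\operatorname{Ent}(\boldsymbol w)\le\frac1\eta\sum_{h:\,w_h>0}w_h\ln\frac{e^{\eta\boldsymbol d\cdot\boldsymbol u^h}}{w_h}\le J_\eta(\boldsymbol d).$$

Let $\boldsymbol z$ minimize $J_\eta$ on $\Delta_{m,\nu}$. Since $\nabla J_\eta=\boldsymbol g$, first-order optimality and (3) give $\boldsymbol z\cdot\boldsymbol g(\boldsymbol z)=\rho(\boldsymbol w(\boldsymbol z))$. By (4), equality holds for the pair $(\boldsymbol w(\boldsymbol z),\boldsymbol z)$. ∎
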